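# AN EVOLUTIONARY DYNAMIC THAT SELECTS ROBUST STATIONARY POINTS AND PROPER EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an autonomous Lipschitz dynamic on the unit simplex, or on a product of simplices, that selects robust stationary points. For a finite game these are the proper equilibria. The dynamic is that of Brown, von Neumann and Nash, with mutants drawn from a fixed symmetric density on the mixed strategies. The density does not depend on the payoff function, which is assumed Lipschitz and subanalytic, as it is in every finite game. With one population, every limit of an interior trajectory and every Lyapunov stable point is robust, and every asymptotically stable closed set of stationary points contains a robust point, whatever its topology. All interior trajectories approach the set of robust points if the payoff function is monotone or has an analytic potential. The result for monotone functions, which covers two-person zero-sum games, also holds for several uncoupled populations. An example shows that subanalyticity cannot be replaced by smoothness.

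**Keywords:** Robust stationary point, proper equilibrium, evolutionary dynamics, excess payoff dynamic, Łojasiewicz inequality.

## 1 Introduction

Let $X$ be the unit simplex $S^{n-1}$ in $R^n$, or a product of unit simplices, and let $f$ assign a payoff vector to each point of $X$. A point $x\in X$ is stationary if

$$(y-x)^Tf(x)\le 0\quad\text{for all } y\in X .$$

When $f$ lists the payoffs of the pure strategies of a finite game, the stationary points are the Nash equilibria. Yang [23] extended Myerson's proper equilibrium [16] to continuous functions on the simplex, under the name robust stationary point. He proposed to reach such a point by following stationary points on a family of expanding polytopes. Related polytopes occur in Kohlberg and Mertens [12] and Yamamoto [22]. The complexity of the problem for games is studied in [8, 24].

These works concern computation. We ask whether a myopic population can arrive at a robust point by itself. Under the replicator dynamic, limits of interior trajectories and Lyapunov stable points are Nash equilibria (see Weibull [21]). They may, however, use weakly dominated strategies (Samuelson [17]) or violate backward induction (Cressman and Schlag [4]).

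Several positive results are known. Swinkels [20] and Demichelis and Ritzberger [6] show that asymptotically stable sets satisfying a topological condition contain strategically stable sets. This does not say that trajectories approach the refined equilibria. Laraki and Mertikopoulos [14] eliminate weakly dominated strategies by dynamics of higher order. Hart [9] obtains backward induction in a stochastic model for games of perfect information. One can also impose a perturbation from outside and reduce it on a schedule, as in Attouch and Cominetti [1] and, for perfect equilibria of zero-sum games, in Bernasconi, Marchesi and Trovò [2]. We know of no earlier autonomous evolutionary dynamic on $X$ whose interior trajectories have only proper limits.

In this paper we show that a standard class, the excess payoff dynamics of Sandholm [18], contains one. On the unit simplex it is

$$\dot x=\int_X \max\{0,(y-x)^Tf(x)\}\,(y-x)\,\exp\big(-e^{1/m(y)}\big)\,dy, \tag{1.1}$$

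where

$$m(y)=\min_{\emptyset\ne J\subsetneq\{1,\dots,n\}}\Big(\sum_{j\in J}y_j\Big)^{1/(n-|J|)} . \tag{1.2}$$

Mutants playing mixed strategies appear at random, and those that beat the current average spread in proportion to their advantage. If the mutants are the pure strategies, this is the Brown–von Neumann–Nash dynamic [3]; for general strategy spaces see [10]. The mutation density in (1.1) is symmetric and independent of $f$. Costlier mistakes therefore become rarer through selection alone.

Let $f$ be Lipschitz and subanalytic. We prove the following.

1. With one population, limits of interior trajectories and Lyapunov stable points are robust. Every closed set of stationary points that attracts an interior trajectory contains a robust point (Theorem 4.2). This applies to any finite game when each individual carries a strategy for every role.
2. If $f$ is monotone, every interior trajectory approaches the set of robust points. This also holds when each player is a separate population that responds only to its own payoffs (Theorem 5.2).
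3. If $f$ has an analytic potential, the same conclusion holds for one population (Theorem 5.3). For several populations it holds outside a set of times of density zero (Theorem 5.2).

A proper equilibrium induces a sequential equilibrium in every game tree with perfect recall and the given normal form [5, 12]. So these results obtain backward induction from a process that does not know the tree.

We do not claim convergence in all games, and in 2 and 3 the convergence is to a set. It is also very slow: the relevant size of mistakes at time $t$ is $1/\log\log t$.

The idea taken from [23] is that the state itself determines the homotopy parameter, so that no extra variable is needed. Here $m(x)$ plays that part. With one population, $m$ can decrease near the boundary only when the state is almost stationary on the polytope $\{m\ge m(x)\}$. A polynomial error bound, of the kind used for computation in [8], then places the state near an exact solution.

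Section 2 introduces robust points and the error bound, and Section 3 defines the dynamic. Section 4 treats limits and stable points. Section 5 proves global convergence, and Section 6 gives examples.

## 2 Robust stationary points and gauges

Interior, boundary, balls and volume always refer to the affine hull of the polytope concerned.

**Definition 2.1** *Let $X$ be a product of unit simplices. An interior point $x$ is $\theta$-robust if $x_r\le\theta x_s$ whenever $r$ and $s$ are coordinates of the same simplex and $f_r(x)<f_s(x)$. A robust stationary point is a limit of $\theta_j$-robust points with $\theta_j\to0$.*

For one simplex this is the definition in [23], and for a finite game it is that of a proper equilibrium. Our proofs use only a few properties of (1.2), so we work with an arbitrary polytope $X$ of dimension $d\geq 1$.

**Definition 2.2** *A gauge on $X$ is a continuous, concave, semialgebraic function $m:X\to[0,1]$ that vanishes exactly on the boundary.*

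For small $\theta>0$ put

$$A(\theta)=\{x\in X\mid m(x)\ge\theta\},\qquad \Gamma(x,\theta)=\max_{y\in A(\theta)}(y-x)^Tf(x).$$

Let $E(\theta)$ be the set of $x\in A(\theta)$ with $\Gamma(x,\theta)=0$. These are the stationary points of $f$ on $A(\theta)$. For continuous $f$ the set is compact, and it is nonempty by Brouwer's theorem. Define

$$L=\{\lim_j z^j\mid z^j\in E(\theta_j),\ \theta_j\to0\}.$$

Refinements of this form are studied in [13]. The set $L$ is nonempty and compact, it contains every interior stationary point, and

$$\max_{z\in E(\theta)}\operatorname{dist}(z,L)\to0\quad\text{as }\theta\to0. \tag{2.1}$$

The function (1.2) is a gauge on $S^{n-1}$. On a product of simplices we take the minimum of these functions over the factors, and call it the *robust gauge*.

**Lemma 2.3** *For the robust gauge, every point of $L$ is a robust stationary point.*

Proof: Let $\theta\le1/2$ and $x\in E(\theta)$. The set $A(\theta)$ is a product, so we may consider one simplex. Write $x(J)=\sum_{j\in J}x_j$. The constraints are $x(J)\ge\theta^{n-|J|}$.

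Put $p=f(x)$, number the coordinates so that $p_1\le\dots\le p_n$, and let $J_l=\{1,\dots,l\}$. For every $y$ in the simplex,

$$p^Ty=p_n-\sum_{l<n}(p_{l+1}-p_l)\,y(J_l).$$

The point with $y(J_l)=\theta^{n-l}$ for all $l$ has nondecreasing coordinates, so it lies in $A(\theta)$. Since $x$ maximizes $p^Ty$ on $A(\theta)$, it follows that $x(J_l)=\theta^{n-l}$ whenever $p_l<p_{l+1}$.

If $p_r<p_s$, there is such an $l$ with $r\le l<s$. Then $x_r\le\theta^{n-l}$, while

$$x_s=x(J_l\cup\{s\})-x(J_l)\ge\theta^{n-l-1}(1-\theta).$$

Hence $x$ is $2\theta$-robust. □

We call $f$ *tame* if it is Lipschitz and its graph is subanalytic. Polynomials, functions analytic near $X$, and Lipschitz semialgebraic functions are tame. Sets and functions described by first-order formulas in a tame $f$ and a gauge $m$ are definable in the structure $R_{an}$. We use the following standard facts about such objects (van den Dries and Miller [7]).

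**(T1)** A positive definable function on $(0,a)$ exceeds some power $\theta^M$ near $0$.

**(T2)** A continuous definable function on a compact set is Hölder continuous.

**(T3)** A definable set has finitely many connected components. Two points of a component are joined within it by a continuous path that is $C^1$ except at finitely many points.

**(T4)** A bounded definable subset of $(0,a)\times R$ with finite fibres is, over some interval $(0,\theta_0]$, the union of the graphs of continuous definable functions $c_1<\dots<c_r$. Each of them extends continuously to $0$.

From here until Section 6, $f$ is tame.

**Lemma 2.4** *For every $N$ there is an $M\geq2$ such that, for all small $\theta$ and all $x\in X$,*

$$m(x)\ge\theta-\theta^M\ \text{ and }\ \Gamma(x,\theta)\le\theta^M\quad\Longrightarrow\quad\operatorname{dist}(x,E(\theta))<\theta^N .$$

Proof: Minimize $\max\{\theta-m(x),\Gamma(x,\theta)\}$ over the compact set of $x\in X$ with $\operatorname{dist}(x,E(\theta))\ge\theta^N$. Take the value $1$ if this set is empty. The result is a positive definable function of $\theta$, and (T1) applies. □

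## 3 The dynamic

Let $X=X_1\times\dots\times X_k$, where each $X_i$ is a polytope with a gauge $m_i$, and let $m=\min_i m_i$. We call the factors *populations*. In Sections 3 to 5, $x_i$ and $f_i$ denote the blocks of $x$ and $f$ that belong to population $i$. With the evident notation, $A(\theta)=\prod_iA_i(\theta)$ and $\Gamma=\sum_i\Gamma_i$.

A finite game can be read in two ways. Each player may be a population. Alternatively $k=1$, and each individual carries a strategy for every role, as in Selten [19]. With robust gauges both readings give the same function $m$ and the same set $L$.

Let $g(\theta)=\exp(-e^{1/\theta})$ and $g(0)=0$. Let $\mu_i$ be the measure on $X_i$ with density $g(m_i(y))$. The derivative of $\log g(s)$ is $s^{-2}e^{1/s}$, so

$$\frac{g(\theta+\delta)}{g(\theta)}\ge\exp\big(\delta e^{1/(2\theta)}\big)\qquad\text{for }0<\delta\le\theta\le\tfrac12 . \tag{3.1}$$

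In particular, if $\delta$ is at least a fixed power of $\theta$, this ratio grows faster than every power of $1/\theta$.

**Definition 3.1** *The excess of a mutant $y\in X_i$ at $x$ is $e_i(x,y)=\max\{0,(y-x_i)^Tf_i(x)\}$. The dynamic is*

$$\dot x_i=V_i(x)=\int_{X_i}e_i(x,y)\,(y-x_i)\,d\mu_i(y),\qquad i=1,\dots,k. \tag{3.2}$$

We also put

$$\rho_i=\int e_i\,d\mu_i,\qquad H_i=\frac12\int e_i^2\,d\mu_i,\qquad \Lambda_i=\int\big(m_i(y)-m_i(x_i)\big)e_i\,d\mu_i ,$$

and $H=\sum_iH_i$. These are continuous functions of $x$. When $k=1$ we omit the index. Fix $C_0\ge1$ such that $|(y-y')^Tf_i(x)|\le C_0$ for all $i$, all $x\in X$ and all $y,y'\in X_i$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 3.2**

(i) *The field $V$ is Lipschitz, and both $X$ and its interior are forward invariant.*

(ii) *$f^TV=2H$, and the rest points are exactly the stationary points of $f$.*

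(iii) *Along an interior trajectory, $m_i(x_i(t))$ is locally Lipschitz, and almost everywhere*

$$\frac{d}{dt}m_i(x_i)\ge\Lambda_i(x)\ge-C\,g(m_i(x_i)). \tag{3.3}$$

Proof: The integrand in (3.2) is Lipschitz in $x$, uniformly in $y$. We have $V_i=\rho_i(\bar y_i-x_i)$, where $\bar y_i\in X_i$ is the mean of $y$ under $e_i\,d\mu_i/\rho_i$. If $\rho_i=0$, take $\bar y_i=x_i$. Thus $V$ points into $X$. An affine function $\ell\ge0$ on $X_i$ satisfies $\dot\ell\ge-\rho_i\ell$, so it cannot reach zero from a positive value. This proves (i).

The identity in (ii) is immediate. The density of $\mu_i$ is positive in the interior, so $H(x)=0$ exactly when $x$ is stationary. In that case $V(x)=0$.

A concave function is locally Lipschitz in the interior, and the derivative of $m_i$ in the direction $V_i$ is at least $\rho_i(m_i(\bar y_i)-m_i(x_i))$. By Jensen's inequality this is at least $\Lambda_i$. Only mutants with $m_i(y)<m_i(x_i)$ contribute negatively to $\Lambda_i$, and their density is at most $g(m_i(x_i))$. This proves (iii). □

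The next lemma says that one profitable mutant in $A_i(\theta)$ gives many profitable mutants further inside.

**Lemma 3.3** *There is a constant $c_0\in(0,1]$ with the following property for all small $\theta$. If $\Gamma_i(x,\theta)\ge\gamma$ and $0<\gamma\le1$, then the set*

$$\{y\in X_i\mid e_i(x,y)\ge\gamma/2,\ \ m_i(y)\ge\theta+c_0\gamma\}$$

*has volume at least $c_0\gamma^d$.*

Proof: Choose $a>0$ and balls $B_i\subset X_i$ on which $m_i\ge2a$. Let $\theta\le a$, let $z\in A_i(\theta)$ attain $\Gamma_i(x,\theta)$, and put $\lambda=\gamma/(2C_0)$. On the ball $(1-\lambda)z+\lambda B_i$ the excess is at least $\gamma-\lambda C_0=\gamma/2$. By concavity,

$$m_i\ge(1-\lambda)\theta+2a\lambda\ge\theta+a\lambda$$

on this ball. Its volume is at least $\lambda^d$ times that of $B_i$. □

## 4 Limits and stable points

In this section there is one population. We first show that the boundary repels interior trajectories away from $L$.

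**Lemma 4.1** *Let $k=1$, and let $K\subset X$ be closed and disjoint from $L$. There are $M$ and $\theta_0>0$ such that*

$$\Lambda(x)\ge m(x)^M\rho(x)>0\qquad\text{for all }x\in K\text{ with }0<m(x)\le\theta_0 .$$

Proof: Let $x\in K$, and let $\theta=m(x)$ be small and positive. By (2.1), $\operatorname{dist}(x,E(\theta))\ge\theta$. Lemma 2.4 with $N=1$ gives an exponent $M_1$ such that $\Gamma(x,\theta)>\gamma$, where $\gamma=\theta^{M_1}$.

Put $\delta=c_0\gamma/2$. Write $\rho=\rho'+\rho''$, where $\rho'$ comes from the mutants with $m(y)<\theta+\delta$ and $\rho''$ from the others. Then $\rho'\le Cg(\theta+\delta)$, and Lemma 3.3 gives

$$\rho''\ge\tfrac12c_0\gamma^{d+1}g(\theta+2\delta)>0 .$$

By (3.1), $\rho'\le\delta\rho''/4$ once $\theta$ is small, uniformly in $x\in K$. Hence

$$\Lambda(x)\ge\delta\rho''-\rho'\ge\tfrac34\delta\rho''\ge\tfrac12\delta\rho .$$

Take $M=M_1+1$. □

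**Theorem 4.2** *Let $f$ be tame and $k=1$.*

(i) *An interior trajectory either stays in a compact subset of the interior or has a cluster point in $L$.*

(ii) *A closed set of stationary points that contains all cluster points of some interior trajectory meets $L$. In particular, every nonempty asymptotically stable closed set of stationary points meets $L$.*

(iii) *If an interior trajectory converges, its limit lies in $L$.*

(iv) *Every Lyapunov stable point lies in $L$.*

*For the robust gauge the points so obtained are robust stationary points. In a finite game they are proper equilibria.*

Proof: (i) Suppose that no cluster point lies in $L$. From some time $T$ on, the trajectory stays in a closed set $K$ disjoint from $L$. By Lemma 4.1 and (3.3), $m$ then increases whenever it is at most $\theta_0$. Therefore $m(x(t))\ge\min\{\theta_0,m(x(T))\}>0$ for all $t\ge T$.

(ii) By (i), some cluster point lies in $L$ or in the interior. In the second case it is an interior stationary point, and so it again lies in $L$.

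(iii) The limit is a rest point and hence stationary. Apply (ii).

(iv) A Lyapunov stable point $x^*$ is a rest point. Suppose that $x^*\notin L$. Then $x^*$ is on the boundary. By Lemma 4.1 it has a compact neighborhood $K$ in $X$ such that $\Lambda>0$ on $K\cap\{m>0\}$. By stability, some interior trajectory stays in $K$. Since $m$ increases along it, it stays in the compact set $K\cap\{m\ge m(x(0))\}$. On that set $\Lambda$ has a positive lower bound, so $m$ grows without bound. This is impossible.

The last assertion is Lemma 2.3. □

Varying the mutation density gives a link with strategic stability that needs no topological condition.

**Corollary 4.3** *Let $K$ be a closed set of Nash equilibria of a finite game, played by one population. Suppose that for every gauge, $K$ contains all cluster points of some interior trajectory. Then $K$ contains a stable set in the sense of Kohlberg and Mertens.*

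Proof: By the definition in [12], it suffices to show the following. For every neighborhood $U$ of $K$ and every small positive vector $\eta$, the game restricted to $\{x\ge\eta\}$ has an equilibrium in $U$.

Suppose this fails for some $U$, which we may take open and semialgebraic. The vectors $\eta$ for which it fails form a semialgebraic set with $0$ in its closure. Curve selection gives a continuous semialgebraic curve $\eta(\theta)$ that lies in this set for small $\theta>0$ and has $\eta(0)=0$. Each coordinate has a Puiseux expansion with positive leading coefficient. After replacing $\theta$ by a power, all coordinates are strictly increasing and convex on a small interval $[0,\theta_0]$. Then

$$m(x)=\max\{\theta\in[0,\theta_0]\mid x\ge\eta(\theta)\}$$

is a gauge with $A(\theta)=\{x\ge\eta(\theta)\}$. Its set $L$ misses $U$, contrary to Theorem 4.2(ii). □

## 5 Global convergence

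We again allow any number of populations. Fix an interior trajectory $x(t)$, and for large $t$ put

$$\theta(t)=1/\log\log t,\qquad\text{so that}\qquad g(\theta(t))=1/t .$$

This function is used only in the analysis. We call a quantity *negligible* if it is $O(\theta(t)^N)$ for every $N$. For example, $\theta(t)-\theta(4t)=O(1/\log t)$ is negligible.

**Lemma 5.1**

(i) *For every $M$, $m(x(t))\ge\theta(t)-\theta(t)^M$ for all large $t$.*

(ii) *Fix $C_1>0$. Along the times at which $H(x(t))\le C_1/t$, the distance from $x(t)$ to $E(\theta(t))$ is negligible.*

Proof: (i) We may assume $M\ge2$. Write $\theta=\theta(t)$ and $\theta'=\theta-\theta^M/2$. For large $t$ we have $m_i(x_i(0))>\theta'$. While $m_i\le\theta'$, its rate of decrease is at most $Cg(\theta')$ by (3.3). Hence

$$m_i(x_i(t))\ge\theta'-Ct\,g(\theta')=\theta'-C\,\frac{g(\theta')}{g(\theta)} .$$

The last term is negligible by (3.1).

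(ii) Given $N$, take $M$ from Lemma 2.4. If $\Gamma(x(t),\theta)>\theta^M$, then $\Gamma_i(x(t),\theta)>\gamma=\theta^M/k$ for some $i$. By Lemma 3.3,

$$H(x(t))\ge\tfrac18c_0\gamma^{d+2}g(\theta+c_0\gamma).$$

By (3.1), this exceeds $C_1g(\theta)=C_1/t$ for large $t$. So $\Gamma(x(t),\theta)\le\theta^M$ at all large times under consideration. Part (i) and Lemma 2.4 now give $\operatorname{dist}(x(t),E(\theta))<\theta^N$. □

We call $f$ *monotone* if $(x-x')^T(f(x)-f(x'))\le0$ for all $x,x'\in X$. Two-person zero-sum games are monotone. A *potential* for $f$ is a $C^1$ function $P$, defined near $X$ in its affine hull, whose derivative at $x\in X$ in each tangent direction $v$ is $v^Tf(x)$. A finite potential game has a polynomial potential.

**Theorem 5.2** *Let $f$ be tame, let $k\ge1$, and let $x(t)$ be an interior trajectory.*

(i) *If $f$ is monotone, then $\operatorname{dist}(x(t),E(\theta(t)))$ is negligible, and $\operatorname{dist}(x(t),L)\to0$.*

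(ii) *If $f$ has a potential, or if the trajectory has finite length, then $\operatorname{dist}(x(t),L)\to0$ outside a set of times $T\subset[1,\infty)$ with $\int_Tdt/t<\infty$. In particular, a trajectory of finite length converges to a point of $L$.*

Proof: (i) We use $H$ as a Lyapunov function, following Brown and von Neumann [3] and Hofbauer and Sandholm [11]. Regard $H_i$ as a function of $x_i$ and of the payoff vector $p_i$. It is $C^1$, with gradient $V_i$ in $p_i$ and gradient $-\rho_ip_i$ in $x_i$.

The path $p(t)=f(x(t))$ is Lipschitz, and monotonicity gives $\dot x^T\dot p\le0$ almost everywhere. Also $p_i^TV_i=2H_i\le C_0\rho_i$. Therefore

$$\dot H=\dot x^T\dot p-2\sum_i\rho_iH_i\le-\frac4{C_0}\sum_iH_i^2\le-\frac{4}{kC_0}H^2 .$$

It follows that $H(x(t))\le kC_0/(4t)$ for all $t>0$. Apply Lemma 5.1(ii) and (2.1).

(ii) In the first case $2H=\dot P$, and in the second $2H\le C\|\dot x\|$. In both cases $\int_0^\infty H\,dt<\infty$. Take $T=\{t\ge1\mid H(x(t))>1/t\}$, and apply Lemma 5.1(ii) and (2.1). □

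The set $T$ has density zero. During these times the trajectory could still make short excursions along a continuum of stationary points. With one population we can exclude this.

**Theorem 5.3** *Let $k=1$, and let $f$ be tame with a real analytic potential $P$. Then $\operatorname{dist}(x(t),L)\to0$ for every interior trajectory.*

Proof: Since $\dot P=2H$, the value $P(x(t))$ increases to a limit $P_\infty$, and every cluster point is stationary. Put $u(t)=P_\infty-P(x(t))$. If $u$ vanishes at some time, the trajectory rests at an interior stationary point, which lies in $L$. So assume $u>0$.

Let $w(x)$ be the norm of the gradient of $P$ in the affine hull. We apply the Łojasiewicz gradient inequality [15] near each point of the compact set $\{x\in X\mid P(x)=P_\infty\}$. This gives $\kappa\in(0,1)$ such that

$$w(x(t))\ge c\,u(t)^{1-\kappa}\qquad\text{for large }t. \tag{5.1}$$

*Step 1. A decrease of $m$ requires a gain in potential.*

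Fix an interior point $x$ with $w=w(x)>0$. Write $m=m(x)$, and let $r$ be the distance from $x$ to the boundary. Let $0<\theta<m$. By concavity, $A(\theta)$ contains the ball about $x$ of radius $r(m-\theta)/m$. Hence

$$\Gamma(x,\theta)\ge(m-\theta)\,rw/m. \tag{5.2}$$

Let $z\in A(\theta)$ attain $\Gamma=\Gamma(x,\theta)$. The map $y\mapsto(y+z)/2$ sends $A(\theta)$ into itself and has Jacobian $2^{-d}$. It sends a mutant of excess $e>0$ to one of excess $(e+\Gamma)/2\ge\sqrt{e\Gamma}$. Thus

$$\int_{A(\theta)}e^2\,dy\ge2^{-d}\,\Gamma\int_{A(\theta)}e\,dy .$$

On $A(\theta)$ we have $m-m(y)\le m-\theta$. Together with (5.2) this gives

$$\int_{A(\theta)}(m-m(y))\,e\,dy\le\frac{2^dm}{rw}\int_{A(\theta)}e^2\,dy .$$

The same inequality holds for $\theta\ge m$, where its left side is not positive. Multiply by $g'(\theta)$ and integrate over $\theta\in(0,1]$. The result is

$$-\Lambda(x)\le\frac{2^dm}{rw}\,2H(x).$$

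By (T2), $r\ge c\,m^q$ for some $q\ge1$. Using (3.3), (5.1) and $2H=-\dot u$, we obtain $\frac{d}{dt}m^q\ge C\,u^{\kappa-1}\dot u$ for almost all large $t$. So there is a constant $C_2>0$ such that

$$\Psi(t)=m(x(t))^q-C_2\,u(t)^\kappa\quad\text{is nondecreasing for large }t. \tag{5.3}$$

In particular $m(x(t))$ converges. If its limit is positive, all cluster points are interior stationary points, and the theorem follows. Assume from now on that $m(x(t))\to0$. Then $\Psi\le0$ for large $t$. By (5.1) and Lemma 5.1(i), $w(x(t))$ is then at least a fixed power of $\theta(t)$.

*Step 2. Good times.*

Call $t$ good if $H(x(t))\le1/t$. Since $\int H\,dt<\infty$, every interval $[t,2t]$ with $t$ large contains a good time. At good times, Lemma 5.1(ii) gives a point $z(t)\in E(\theta(t))$ at negligible distance from $x(t)$.

The function $w$ is Lipschitz, so $w(z(t))>0$ for large good $t$. Hence $z(t)$ is not interior to $A(\theta(t))$, and so $m(z(t))=\theta(t)$. By (T2), $m(x(t))-\theta(t)$ is negligible along the good times.

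*Step 3. The difference $m(x(t))-\theta(t)$ is negligible along all times.*

Let $\zeta$ be a $C^1$ path in $E(\theta)$. Then $(\zeta(s')-\zeta(s))^Tf(\zeta(s))\le0$ for $s'$ on both sides of $s$, so $P$ has zero derivative along $\zeta$. By (T3), $P$ takes finitely many values on $E(\theta)$. By (T4), for small $\theta$ these are given by functions $c_1(\theta)<c_2(\theta)<\cdots$, finite in number. They are Hölder continuous by (T2). Their successive differences exceed a fixed power of $\theta$ by (T1).

At a large good time $t$, the value $P(x(t))$ therefore differs negligibly from $c_{j(t)}(\theta(t))$ for some index $j(t)$. Let $s<t\le4s$ be large good times. The difference $\theta(s)-\theta(t)$ is negligible and $P(x(t))\ge P(x(s))$, so $j(t)\ge j(s)$. Any two large good times are linked by a chain of such pairs. Hence $j(t)$ is eventually constant.

For an arbitrary large $t$, choose good times $t^-\in[t/2,t]$ and $t^+\in[t,2t]$. Since $j(t^-)=j(t^+)$, the difference $u(t^-)-u(t^+)$ is negligible. As $u$ is monotone, the variation of $u^\kappa$ on $[t^-,t^+]$ is negligible too. By Step 2, so is $\Psi(t^+)-\Psi(t^-)$. By (5.3), so is $\Psi(t)-\Psi(t^-)$. It follows that $m(x(t))^q-\theta(t)^q$ is negligible, which proves the claim.

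*Step 4. There are no excursions.*

Suppose that a cluster point $x^*$ is not in $L$. Choose $\varepsilon>0$ so that $K=\{x\in X\mid\|x-x^*\|\le2\varepsilon\}$ misses $L$. Take arbitrarily large times $t$ with $\|x(t)-x^*\|<\varepsilon$.

At large good times the trajectory is outside $K$, by Step 2 and (2.1). So it first reaches distance $2\varepsilon$ from $x^*$ at some time $s\in[t,2t]$. On $[t,s]$, Lemma 4.1 and (3.3) give

$$\dot m\ge m^M\rho\ge m^M\|\dot x\|/\operatorname{diam}X .$$

Hence $m(x(s))-m(x(t))\ge c\,\varepsilon\,\theta(t)^M$. By Step 3 this difference is negligible, a contradiction. □

With the robust gauge, Lemma 2.3 turns Theorems 5.2 and 5.3 into statements 2 and 3 of the introduction.

## 6 Examples

**Example 1.** On $S^3$ let

$$f(x)=(x_3,\ x_4,\ -1-x_1,\ -3-x_2)^T .$$

The linear part is skew-symmetric, so $f$ is monotone. The stationary points form the edge $x_3=x_4=0$. Every point of this edge is a limit of interior points with $x_3=x_4$, at which strategies 1 and 2 are both best. So trembling-hand perfection excludes none of them.

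Since $f_4<f_3$ everywhere, a $\theta$-robust point with $\theta<1$ has $x_4<x_3$, and hence $x_2\le\theta x_1$. The only robust point is $(1,0,0,0)^T$. By Theorem 5.2, every interior trajectory of (1.1) converges to it.

The classical Brown–von Neumann–Nash dynamic behaves differently. If $0<x_3=x_4\le1/4$, only the pure strategies 1 and 2 have positive excess, and both excesses equal $5x_3$. The trajectory moves along a straight line to $(1/2,1/2,0,0)^T$.

The mutation density determines the selection. For the gauge $\min\{x_1,x_2,x_3,x_4/2\}$, a point of $E(\theta)$ has $x_3=\theta$ and $x_4=2\theta$. Then $f_2>f_1$, and all interior trajectories of (3.2) converge to $(0,1,0,0)^T$.

The example also shows that some slowness is unavoidable. Put $v=x_3+x_4$. Any Lipschitz field that vanishes at the stationary points has speed at most $Cv$. If it satisfied $\dot v\le-cv$ near the edge, a trajectory starting there would have length at most $Cv(0)/c$. Trajectories starting close to the midpoint of the edge would then have limits that are not robust.

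**Example 2.** Tameness cannot be replaced by smoothness in Theorem 4.2. Consider (1.1) on $S^2$, and put

$$a(s)=\int\max\{0,s-y_3\}\,d\mu,\qquad b(s)=\int\max\{0,s-y_3\}^2\,d\mu .$$

Then $0<b(s)\le s\,a(s)$ for $s>0$. Choose a $C^\infty$ function $\varphi$ on $[0,1]$ with $0<\varphi(s)\le s\,b(s)$ for $s>0$, and let

$$f(x)=(\varphi(x_3),\ 0,\ -1)^T .$$

In the interior $f_1>f_2>f_3$, so the only robust point is $(1,0,0)^T$.

The excess of a mutant $y$ differs from $\max\{0,x_3-y_3\}$ by at most $\varphi(x_3)$. Put $v=x_1-x_2$. By the symmetry of $\mu$,

$$\dot x_3=-b(x_3)\big(1+O(x_3)\big),\qquad \dot v=-a(x_3)\big(v+O(x_3^2)\big).$$

If $x_3(0)$ is small, then $x_3$ decreases to $0$ and $\frac{d}{dt}\log x_3\ge-2a(x_3)$. Hence $\int a(x_3)\,dt=\infty$, and therefore $v\to0$. The trajectory converges to $(1/2,1/2,0)^T$, which is not robust.
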